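\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Def}[thm]{Definition}
\newtheorem{assum}[thm]{Assumptions}
\numberwithin{equation}{section}

\title{A Fourth-Root Law for the Worst-Case Accuracy\\ of a Noise Tolerant SQP Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case accuracy of rSQP, the line search sequential quadratic programming (SQP) algorithm of Oztoprak and Byrd for inequality constrained problems with bounded noise. Let $\epsilon_f,\epsilon_c,\epsilon_g,\epsilon_J$ be small bounds on the errors in objective values, constraint values, gradients and Jacobians. Under their smoothness and boundedness assumptions, and with no constraint qualification, the best iterate has Fritz John error $O(\epsilon_g+\epsilon_J^{1/2}+\epsilon_f^{1/3}+\epsilon_c^{1/4})$. A family of convex problems in three variables shows that none of the four exponents can be improved, even with exact Hessians. If the Mangasarian--Fromovitz condition holds everywhere with a small margin $\gamma$, and the noise level $\epsilon$ is small relative to $\gamma^2$, the worst-case accuracy in their optimality measure has exact order $\epsilon/\gamma^2$. Finally, diminishing steplengths in place of the line search give Fritz John error $O(\epsilon_g+\epsilon_J+\epsilon_c^{1/2})$. With identity Hessian approximations, no choice of steplengths in $[0,1]$ does better against adversarial errors.
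\end{abstract}

\section{Introduction}

When the functions that define an optimization problem are computed with errors that cannot be reduced, an algorithm can only be asked to reach a neighborhood of stationarity. The size of that neighborhood, as a function of the noise level, is then a basic measure of the quality of the algorithm. For constrained problems, upper bounds on this size are available for line search SQP \cite{OBN,BSZ,OB}, trust region SQP \cite{SN}, successive linear programming \cite{HKM}, and a feasible method with exact function values \cite{SWF}.

The line search SQP methods add a noise-dependent term to the Armijo condition, a device used for unconstrained problems in \cite{BBN}. Oztoprak and Byrd \cite{OB} combine it with a relaxed subproblem, related to that of Burke and Han \cite{BH}, to obtain an algorithm for inequality constraints called rSQP. For noise level $\epsilon$, they show that a stationarity measure for the constraint violation is $O(\sqrt\epsilon)$ infinitely often. If the multipliers of the subproblems stay bounded, they also obtain an $O(\epsilon)$ bound on an optimality measure, with a constant that depends on the final penalty parameter. Without this regularity condition they give no estimate of the optimality error. The estimates of \cite{BSZ,SN} for rank-deficient equality constraints likewise concern the constraint violation when the penalty parameter is unbounded.

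In this paper we ask how far the optimality guarantee of rSQP can be improved. We work under the assumptions of \cite{OB}, with sufficiently small noise, and prove three pairs of matching bounds.
\begin{enumerate}
\item Without regularity, the worst-case Fritz John error of the best iterate has exact order
\begin{equation}\label{eq:E}
\cE=\epsilon_g+\epsilon_J^{1/2}+\epsilon_f^{1/3}+\epsilon_c^{1/4}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The lower bound holds on convex problems whose constraint gradients are linearly independent everywhere, with identity or exact Hessians. The last two terms appear even if every evaluation happens to be exact.
\item If the Mangasarian--Fromovitz constraint qualification (MFCQ) holds everywhere with a small margin $\gamma$, and $\epsilon/\gamma^2$ is small, the worst-case accuracy in the optimality measure of \cite{OB} has exact order $\epsilon/\gamma^2$ (Theorem~\ref{thm:regular}). At $\gamma=\sqrt\epsilon$ the iterates can stay a fixed distance from the solution, however small $\epsilon$ is.
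\item The same directions with diminishing steplengths reach Fritz John error $O(\epsilon_g+\epsilon_J+\epsilon_c^{1/2})$. With identity Hessian approximations and adaptively chosen errors, no steplengths in $[0,1]$ do better (Theorems~\ref{thm:dim} and~\ref{thm:anystep}).
\end{enumerate}
The problems in the lower bounds depend on the noise level, but their constants in the assumptions do not. We are not aware of earlier published lower bounds that match the guarantees of rSQP.

The main construction is a cycle. The first iteration makes the penalty parameter large. The iterates then creep along a curved constraint, and each short step adds an amount of violation that the relaxed line search tolerates. Once the constraint becomes flat, removing the accumulated violation pays for a full step. The iterates pass over the solution and return to the point where the creeping began.

Several ingredients come from earlier work. The rejection of long steps by a nonsmooth merit function is the effect observed by Maratos \cite{Mar}. Cycling of SQP methods with exact data was exhibited by Chamberlain \cite{Cha}; our cycle takes place with a fixed merit function and depends on the relaxation. Our Fritz John error is a variant of the optimality function of phase I--phase II methods \cite{PTM}. Facchinei, Kungurtsev, Lampariello and Scutari \cite{FKLS} analyzed diminishing steplengths for SQP-type directions with exact data, using a penalty function that appears only in the proof. They also obtained an $O(\eta^{-4})$ iteration bound for accuracy $\eta$ without a constraint qualification. Section~\ref{sec:steps} uses their idea with a quadratic penalty.

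Section~\ref{sec:alg} states the assumptions and the algorithm. Section~\ref{sec:upper} proves the upper bound without regularity. Section~\ref{sec:lower} constructs the cycle and draws its consequences, and Section~\ref{sec:steps} treats other steplength rules.

\section{The rSQP Algorithm}\label{sec:alg}

The problem is
\begin{equation}\label{eq:nlp}
\min_{x\in\R^n} f(x)\ :\ c(x)\le0,
\end{equation}
where $c=(c^1,\dots,c^m)$. We write $g=\nabla f$ and $J=[\nabla c^1\ \cdots\ \nabla c^m]$. A tilde marks a quantity computed from noisy data, and a subscript $k$ marks evaluation at $x_k$. The norm $\|\cdot\|$ is Euclidean, and $\one$ is the vector of ones.

\begin{assum}\label{ass}
The following hold, as in \cite[Assumptions 2.1 and 3.1]{OB}.
\begin{enumerate}
\item The functions $f$ and $c^i$ are twice continuously differentiable, with $\|\nabla^2f\|\le L_f$, $\|\nabla^2c^i\|\le L_c$ and $f\ge f_{\rm low}$, where $L_f,L_c>0$.
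\item Every evaluation satisfies $\|\tilde g\|\le G$ and
\[
|\tilde f-f|\le\epsilon_f,\quad \|\tilde g-g\|\le\epsilon_g,\quad
|\tilde c^i-c^i|\le\epsilon_c,\quad \|\tilde\nabla c^i-\nabla c^i\|_1\le\epsilon_J .
\]
\item The radius $\Delta>0$ is fixed, and the symmetric matrices $H_k$ satisfy $0\prec\sigma_nI\preceq H_k\preceq\sigma_1I$.
\end{enumerate}
\end{assum}
The errors are otherwise arbitrary and may change from one evaluation to the next.

\subsection{Definitions}

\paragraph{Feasibility and optimality measures.}
Let $v(x)=\|\max\{c(x),0\}\|_\infty$, and put
\[
l_v(d;x)=\|\max\{c+J^Td,0\}\|_\infty,\qquad \rho(x)=\min_{\|d\|\le\Delta}l_v(d;x).
\]
The measures used in \cite{OB} are
\[
\psi_v(x)=v(x)-\rho(x),\qquad
\psi_o(x)=-\min\Big\{g^Td+\frac{\sigma_n}{2}\|d\|^2:\ c+J^Td\le\rho(x)\one\Big\}.
\]

\paragraph{Fritz John error.}
Without a constraint qualification, $\psi_o$ need not vanish at a minimizer. We therefore use
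\[
\chi(x)=v(x)-\min_{\|d\|\le\Delta}\max\Big\{g^Td,\ \max_i\,[c+J^Td]_i\Big\}.
\]
By the minimax theorem,
\begin{equation}\label{eq:dual}
\chi(x)=\min\Big\{\Delta\|\mu_0g+J\mu\|+\mu_0v+\sum_{i=1}^m\mu_i(v-c^i):\ (\mu_0,\mu)\ge0,\ \sum_{i=0}^m\mu_i=1\Big\}.
\end{equation}
All terms in \eqref{eq:dual} are nonnegative. Thus $\chi$ vanishes exactly at the Fritz John points of \eqref{eq:nlp} and at the infeasible stationary points of $v$. Our upper bounds hold for the larger quantity $\Psi=\max\{\chi,\psi_v\}$, while our lower bounds on $\chi$ use only the first term of \eqref{eq:dual}. Comparing the affine functions in the definitions gives
\begin{equation}\label{eq:gap}
|\tilde\Psi-\Psi|\le2\epsilon_c+\Delta(\epsilon_g+\epsilon_J).
\end{equation}

\subsection{Algorithm Description}

Choose $x_0$, an initial penalty parameter $\pi_{-1}\ge1$, and $\theta_1,\theta_2\in(0,1)$. Iteration $k$ of rSQP has four steps.
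\begin{enumerate}
\item \emph{Relaxation.} Compute $\tilde\rho_k$, and let $\tilde\psi_k=\tilde v_k-\tilde\rho_k$.
\item \emph{Direction.} Let $d_k$ solve the quadratic program (QP)
\begin{equation}\label{eq:qp}
\min_d\ q_k(d)=\tilde g_k^Td+\tfrac12d^TH_kd\ :\ \tilde c_k+\tilde J_k^Td\le\tilde\rho_k\one,
\end{equation}
and let $r_k=\tilde v_k-\tilde l_v(d_k;x_k)\ge\tilde\psi_k$.
\item \emph{Penalty parameter.} Keep $\pi_k=\pi_{k-1}$ if this value satisfies
\begin{equation}\label{eq:pi}
q_k(d_k)\le(1-\theta_1)\pi_kr_k .
\end{equation}
Otherwise take the smallest $\pi_k\ge1.1\pi_{k-1}$ that does. Set $D_k=\pi_kr_k-q_k(d_k)$.
\item \emph{Line search.} Let $\tilde\phi=\tilde f+\pi_k\tilde v$ and $\epsilon_R=\epsilon_f+\pi_k\epsilon_c$. Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with
\begin{equation}\label{eq:ls}
\tilde\phi(x_k)-\tilde\phi(x_k+\alpha d_k)\ge\theta_2\alpha D_k-2\epsilon_R .
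\end{equation}
Here $\tilde\phi(x_k)=\tilde f_k+\pi_k\tilde v_k$. If no such $\alpha$ exists, the run ends at $x_k$.
\end{enumerate}
Step 3 is well defined, since $r_k=0$ makes $d=0$ feasible in \eqref{eq:qp}. The predicted decrease $D_k$ satisfies
\begin{equation}\label{eq:D}
D_k\ge\max\{\theta_1\pi_k\tilde\psi_k,\ -q_k(d_k)\}\ge0 .
\end{equation}

Two details follow the analysis in \cite{OB}. We relax all constraints by the same amount, as in the proof of Lemma 3.13 there. We also leave the penalty parameter unchanged when \eqref{eq:pi} already holds, as Lemma 3.19 there requires. A literal reading of the printed update would raise it whenever $r_k>0$.

\section{Convergence Analysis}\label{sec:upper}

Assumptions~\ref{ass} hold throughout. In the statements of all upper bounds, constants depend only on $G,L_f,L_c,\sigma_1,\sigma_n,\Delta,\theta_1,\theta_2$ and $\pi_{-1}$.

\subsection{Line Search}

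Put $E_k=\epsilon_g+\pi_k\epsilon_J$ and $N_k=E_k^2+\pi_k\epsilon_f+\pi_k^2\epsilon_c$.

\begin{lem}\label{lem:descent}
Suppose the errors in function values are at most $\vartheta\epsilon_f$ and $\vartheta\epsilon_c$, where $\vartheta\le1$. For $\alpha\in[0,1]$,
\[
\tilde\phi(x_k)-\tilde\phi(x_k+\alpha d_k)\ge
\alpha\Big(D_k+\frac{\sigma_n}2\|d_k\|^2-E_k\|d_k\|\Big)
-\frac{L_f+\pi_kL_c}{2}\alpha^2\|d_k\|^2-2\vartheta\epsilon_R .
\]
If the derivatives are exact, $E_k$ can be replaced by zero.
\end{lem}
\begin{proof}
Taylor's theorem and the error bounds give
\begin{align*}
\tilde f(x_k+\alpha d_k)&\le\tilde f_k+\alpha\tilde g_k^Td_k+2\vartheta\epsilon_f+\alpha\epsilon_g\|d_k\|+\tfrac12L_f\alpha^2\|d_k\|^2,\\
\tilde v(x_k+\alpha d_k)&\le\tilde l_v(\alpha d_k;x_k)+2\vartheta\epsilon_c+\alpha\epsilon_J\|d_k\|+\tfrac12L_c\alpha^2\|d_k\|^2 .
\end{align*}
By convexity, $\tilde l_v(\alpha d_k;x_k)\le\tilde v_k-\alpha r_k$. Add the inequalities with weights $1$ and $\pi_k$, and use $\pi_kr_k-\tilde g_k^Td_k=D_k+\frac12d_k^TH_kd_k$.
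\end{proof}

As in \cite[Theorem 3.8]{OB}, we measure progress with the scaled merit function
\[
\Phi_k=\frac{f(x_k)-f_{\rm low}}{\pi_k}+v(x_k)\ge0 .
\]

\begin{lem}\label{lem:progress}
There are constants $C_1,\kappa_1>0$ such that, if $D_k\ge C_1N_k$, then the line search succeeds and $\Phi_k-\Phi_{k+1}\ge\kappa_1D_k/\pi_k^2$.
\end{lem}
\begin{proof}
Let $L=L_f+L_c$ and $\bar\alpha=\min\{1,\sigma_n/(4L)\}$. Choose $C_1$ so that the hypothesis implies
\[
E_k^2/\sigma_n\le(1-\theta_2)D_k\qquad\text{and}\qquad 8\pi_k\epsilon_R\le\theta_2\bar\alpha D_k .
\]
Since $E_k\|d_k\|\le\frac{\sigma_n}4\|d_k\|^2+E_k^2/\sigma_n$, Lemma~\ref{lem:descent} shows that \eqref{eq:ls} holds for every $\alpha\le\min\{1,\sigma_n/(2\pi_kL)\}$. Hence $\alpha_k\ge\bar\alpha/\pi_k$. The exact function $f+\pi_kv$ then decreases by at least
\[
\theta_2\bar\alpha D_k/\pi_k-4\epsilon_R\ge\theta_2\bar\alpha D_k/(2\pi_k).
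\]
Divide by $\pi_k$ and use $\pi_{k+1}\ge\pi_k$.
\end{proof}

\subsection{Penalty Parameter and Predicted Decrease}

A large Fritz John error supplies a direction that reduces all the linearized constraints. This direction takes the place of a regularity assumption. Let $B=\max\{1,G\Delta+\sigma_1\Delta^2\}$. The minimizer that defines $\tilde\rho_k$ is feasible in \eqref{eq:qp}, so $q_k(d_k)\le B$ at every iteration.

\begin{lem}\label{lem:penalty}
Let $\eta>0$, and suppose some $w$ satisfies
\begin{equation}\label{eq:w}
\|w\|\le\Delta,\qquad \tilde c_k+\tilde J_k^Tw\le(\tilde v_k-\eta)\one .
\end{equation}
Then $\tilde\psi_k\ge\min\{\tilde v_k,\eta\}$ and $\pi_k\le\max\{\pi_{k-1},\,1.1B/((1-\theta_1)\eta)\}$.
\end{lem}
\begin{proof}
If $\tilde v_k\ge\eta$, then $\tilde\psi_k\ge\eta$, and so $q_k(d_k)\le B\tilde\psi_k/\eta$. If $\tilde v_k<\eta$, then
\begin{equation}\label{eq:tau}
\tilde c_k+\tilde J_k^T(\tau w)\le(\tilde v_k-\tau\eta)\one\le0\qquad\text{for }\tilde v_k/\eta\le\tau\le1 .
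\end{equation}
Thus $\tilde\rho_k=0$ and $\tilde\psi_k=\tilde v_k$. Taking $\tau=\tilde v_k/\eta$ gives $q_k(d_k)\le q_k(\tau w)\le B\tau=B\tilde\psi_k/\eta$. In both cases \eqref{eq:pi} holds for all $\pi_k\ge B/((1-\theta_1)\eta)$, and the bound on $\pi_k$ follows from Step 3.
\end{proof}

\begin{lem}\label{lem:model}
Let $0<\eta\le1$ and $\tilde\Psi_k\ge\eta$. Then \eqref{eq:w} has a solution, and $D_k\ge\theta_1\eta^2/(16B)$. If also $\tilde v_k\le\eta/2$, then
\begin{equation}\label{eq:model}
q_k(d_k)\le-\frac{\eta^2}{8B}+\frac{B\tilde v_k^2}{2\eta^2}.
\end{equation}
\end{lem}
\begin{proof}
One of $\tilde\chi_k$ and $\tilde\psi_k$ is at least $\eta$, and the minimizer in its definition solves \eqref{eq:w}. If $\tilde v_k\le\eta/2$, that quantity must be $\tilde\chi_k$, and then $\tilde g_k^Tw\le-\eta/2$ as well. With $\tau_*=\eta/(2B)$ and $\tau\ge0$,
\[
q_k(\tau w)\le-\frac{\tau\eta}2+\frac{B\tau^2}2=-\frac{\eta^2}{8B}+\frac B2(\tau-\tau_*)^2 .
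\]
By \eqref{eq:tau}, $\tau w$ is feasible for $\tau=\max\{\tau_*,\tilde v_k/\eta\}$. This proves \eqref{eq:model}.

If $\tilde v_k\le\eta^2/(4B)$, then \eqref{eq:model} gives $q_k(d_k)\le-\eta^2/(16B)$. Otherwise Lemma~\ref{lem:penalty} gives $\tilde\psi_k\ge\eta^2/(4B)$. In either case the bound on $D_k$ follows from \eqref{eq:D}.
\end{proof}

\subsection{Accuracy without Regularity}

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{ass} hold, and let $\cE$ be given by \eqref{eq:E}. There is a constant $C$ such that, for every $\eta\in(0,1]$ with $\eta\ge C\cE$, rSQP generates an iterate with
\[
\Psi(x_k)\le2\eta\qquad\text{and}\qquad k\le C\,\big(f(x_0)-f_{\rm low}+v(x_0)\big)\,\eta^{-4}.
\]
\end{thm}
\begin{proof}
Suppose $\Psi(x_j)>2\eta$ for all $j\le k$. For $C$ large, \eqref{eq:gap} gives $\tilde\Psi_j\ge\eta$ for these $j$. By Lemmas~\ref{lem:penalty} and~\ref{lem:model}, $\pi_k\le C_2/\eta$ for a constant $C_2$, and $D_k\ge\theta_1\eta^2/(16B)$. Since $\cE\le\eta$,
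\[
N_k\le\Big(\epsilon_g+\frac{C_2\epsilon_J}{\eta}\Big)^2+\frac{C_2\epsilon_f}{\eta}+\frac{C_2^2\epsilon_c}{\eta^2}\le2(1+C_2)^2\cE^2 .
\]
For $C$ large, Lemma~\ref{lem:progress} applies. So $x_{k+1}$ exists, and $\Phi_k-\Phi_{k+1}\ge\kappa_1\theta_1\eta^4/(16BC_2^2)$. The iteration bound follows because $\Phi_k\ge0$ and $\Phi_0\le f(x_0)-f_{\rm low}+v(x_0)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Fix any $\theta_1,\theta_2,\Delta$ and $\pi_{-1}$. The example has two parameters: the size $s\le s_0$ of the cycle, and a number $\gamma>0$ that controls the penalty parameter. The threshold $s_0\le\frac12$, and the constants in $O(\cdot)$ in Sections~\ref{sec:ex}--\ref{sec:sharp}, depend only on $\theta_2$ and $\Delta$. We decrease $s_0$ finitely many times without comment.

\subsection{The Example}\label{sec:ex}

\paragraph{Functions.}
Let $b=\Delta/2$, and let $p$ be the largest power of two with $p\le(1-\theta_2)/32$. Fix three $C^\infty$ functions on $\R$, independent of $s$ and $\gamma$:
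\begin{itemize}
\item $\zeta$ takes values in $[0,1]$, vanishes on $(-\infty,0]$, and equals $1$ on $[p/4,\infty)$;
\item $\varphi$ is convex, and $\varphi(\tau)=\max\{\tau,0\}$ for $|\tau|\ge p$;
\item $\omega$ is even, $\omega(\tau)=\tau^2/2$ near $0$, $0<\omega''\le1$, $\omega''(b)=1$, and $|\omega'|\le b/4$.
\end{itemize}
Define $h$ by $h(0)=h'(0)=0$ and $h''(t)=\zeta(t/s)$. Then $h=0$ for $t\le0$, and $p^2s^2/4\le h(ps)\le p^2s^2/2$. With variables $x=(t,z,u)$, set
\[
P=(ps,h(ps),0),\qquad Q=(-s,-s,0),\qquad \ell(x)=(P-Q)^T\big(x+(12ps,0,0)\big).
\]
The problem is
\begin{equation}\label{eq:ex}
\begin{aligned}
\min\quad&f(x)=\omega(t-ps)+\omega(z-h(ps))+\omega(u)+s^2\varphi\big(\ell(x)/s^2\big)\\
\text{s.t.}\quad&c^1(x)=h(t)-z\le0,\qquad c^2(x)=\gamma u/b\le0,
\end{aligned}
\end{equation}
and the starting point is $x_0=(-s,0,b)$.

The objective is nonnegative, strictly convex and coercive. The constraints are convex, and their gradients are linearly independent everywhere. So there is a unique solution $x^*$, and it is a KKT point. Since $\|P-Q\|\le2s$, we may take
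\[
G=b+2,\qquad L_f=1+4\max\varphi'',\qquad L_c=1,
\]
whatever $s$ and $\gamma$ are.

\paragraph{Evaluations.}
The values of $f$ and $c^1$ carry \emph{arbitrary} errors of size at most $\epsilon_f/2$ and $\epsilon_c/2$. We write $e_k=\tilde c^1_k-c^1_k$. The gradient of $c^1$ is reported as
\[
\tilde\nabla c^1(x)=\nabla c^1(x)+(\delta\zeta(t/s),0,0),\qquad 0\le\delta\le\min\{s,\epsilon_J\}.
\]
All other data are exact. We assume
\begin{equation}\label{eq:small}
\epsilon_c\le\min\{p^2s^2/2,\ \gamma\},
\end{equation}
so that $|e_k|\le h(ps)$.

\paragraph{Two regions.}
We will show that after the first step the iterates stay in the two sets
\begin{align*}
\cL&=\{(t,z,0):\ -\tfrac54s\le t\le-14ps,\ |z|\le5s^2\},\\
\cR&=\{(t,z,0):\ -9ps\le t\le ps,\ |z|\le5s^2\}.
\end{align*}
On both sets $\ell(x)/s^2=(1+p)(t/s+12p)+O(s)$. This is less than $-p$ on $\cL$ and greater than $p$ on $\cR$. Hence
\begin{equation}\label{eq:pieces}
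f(x)=\tfrac12\|x-P\|^2\ \text{ near }\cL,\qquad \nabla f(x)=x-Q\ \text{ near }\cR .
\end{equation}
In particular, $f\le s^2$ on $\cL$. Also $f(P)=\ell(P)\le14ps^2$.

\paragraph{Hessians.}
We allow two choices: $H_k=I$, or the exact Hessian of the Lagrangian formed with the multipliers of the preceding QP (zero when $k=0$). Note that $\nabla^2f=I$ on $\cL\cup\cR$ and at $x_0$. We will see that the QP multiplier of $c^1$ always lies in $[0,2s]$. By induction, both choices therefore have the form
\begin{equation}\label{eq:H}
H_k=\operatorname{diag}(1+\nu_k,1,1),\qquad 0\le\nu_k\le2s,\qquad \nu_k=0\ \text{ if }t_k\le0 .
\end{equation}
Accordingly, we take $\sigma_n=1$ and $\sigma_1=2$.

\subsection{The Cycle}

\begin{lem}\label{lem:dir}
Let $x_k\in\cL\cup\cR$, and let $H_k$ satisfy \eqref{eq:H}. Then $\tilde\rho_k=0$, $-s^2\le q_k(d_k)<0$, and the QP multiplier of $c^1$ lies in $[0,2s]$. Moreover:
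\begin{itemize}
\item[(a)] If $x_k\in\cL$, then $x_k+d_k=P$ and $q_k(d_k)=-f(x_k)$.
\item[(b)] If $x_k\in\cR$, the first constraint of the QP is active, and $x_k+d_k$ is a point of $\cL$ with first coordinate $-s+O(s^2)$. If in addition $t_k\le0$, then $x_k+d_k=(-s,e_k,0)$.
\end{itemize}
\end{lem}
\begin{proof}
We solve the QP with zero relaxation. Its solution will have norm $O(s)\le\Delta$, which shows that $\tilde\rho_k=0$. The variable $u$ separates, and its step is zero. Write $x_k=(t,z,0)$ and $d_k=(d_t,d_z,0)$.

(a) By \eqref{eq:pieces}, the unconstrained minimizer is $P-x_k$. It is feasible, because the first linearized constraint has the value $e_k-h(ps)\le0$ there. The multiplier is zero.

(b) Let $\beta=h'(t)+\delta\zeta(t/s)\in[0,2s]$. With the first constraint active and multiplier $\lambda$, the KKT equations are
\[
(1+\nu_k)d_t=-(t+s)-\lambda\beta,\qquad z+d_z=\lambda-s,\qquad z+d_z=h(t)+e_k+\beta d_t .
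\]
Their solution has $\lambda=s+O(s^2)\in(0,2s]$, so it solves the QP. It satisfies $t+d_t=-s+O(s^2)$ and $|d_t|\le2s$, and the last equation gives $|z+d_z|\le5s^2$. Thus $d_z=O(s^2)$ and $q_k(d_k)=-\frac12(t+s)^2+O(s^3)$. If $t\le0$, then $h(t)=\beta=\nu_k=0$, which gives the last claim.
\end{proof}

Define
\[
K=\frac{128}{(1-\theta_2)p},\qquad \underline\pi=\frac{b^2}{8\gamma}.
\]

\begin{prop}\label{prop:cycle}
Suppose $s\le s_0$, \eqref{eq:small} holds, and $\underline\pi\ge\max\{L_f,K/p\}$. Suppose also that one of the following holds:
\[
\text{\rm(V)}\quad\delta=0\ \text{ and }\ \underline\pi\epsilon_f+\underline\pi^2\epsilon_c\ge K^2s^2;
\qquad\qquad
\text{\rm(J)}\quad\delta=Ks/\underline\pi\le\epsilon_J .
\]
Then every iterate $x_k$ with $k\ge1$ lies in $\cL\cup\cR$. If $\epsilon_f+\epsilon_c>0$, the run is infinite and visits $P$ infinitely often.
\end{prop}

\begin{proof}
\emph{A test for full steps.}
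Suppose $\tilde\rho_k=0$ and $x_k+d_k$ is either $P$ or $(-s,e_k,0)$. Then $r_k=\tilde v_k$ and $\tilde v(x_k+d_k)\le\epsilon_c$, so
\[
\tilde\phi(x_k)-\tilde\phi(x_k+d_k)\ge f(x_k)-f(x_k+d_k)+\pi_k\tilde v_k-\epsilon_R .
\]
Since $\epsilon_R\ge\pi_k\epsilon_c$, the full step is accepted if
\begin{equation}\label{eq:full}
f(x_k)-f(x_k+d_k)+\theta_2q_k(d_k)+(1-\theta_2)\pi_k(\tilde v_k+\epsilon_c)\ge0 .
\end{equation}
Let $W_k=c^1(x_k)+\epsilon_c/2$, and note that $W_k\le\tilde v_k+\epsilon_c$. By Lemma~\ref{lem:dir}, \eqref{eq:full} holds in each of two situations.
\begin{itemize}
\item[(i)] $x_k\in\cL$ and $t_k\le-(1-p)s$. Indeed, here $f(x_k)\ge s^2/2$, and so $(1-\theta_2)f(x_k)\ge16ps^2\ge f(P)$.
\item[(ii)] $x_k\in\cL\cup\cR$, $t_k\le0$, and $(1-\theta_2)\pi_kW_k\ge2s^2$. Indeed, here $f(x_k+d_k)\le s^2$ and $q_k(d_k)\ge-s^2$.
\end{itemize}
By (i), every full step from $\cR$ is followed by a full step to $P$.

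\emph{The first iteration.}
At $x_0$ the QP separates. Its $(t,z)$ part is as in Lemma~\ref{lem:dir}(a). Its $u$ part minimizes $\omega'(b)d_u+d_u^2/2$ over $d_u\le-b$, which gives $d_u=-b$. Thus $x_0+d_0=P$, and $\tilde\rho_0=0$ because $\|d_0\|\le\Delta$. Moreover,
\[
r_0=\tilde v_0=\gamma,\qquad q_0(d_0)\ge b^2/4-s^2\ge b^2/8 ,
\]
so \eqref{eq:pi} forces $\pi_0\ge\underline\pi$. Since $f(x_0)\ge s^2/2\ge f(P)$ and $q_0(d_0)>0$, \eqref{eq:full} gives $x_1=P$.

\emph{The violation gained in one step.}
Consider a step from $x_k\in\cR$, and let $a_k=t_k-t_{k+1}=\alpha_k|d_t|$. By Lemma~\ref{lem:dir}(b), $|d_t|\ge s/2$ and $|d_t|\ge\|d_k\|/2$. The first linearized constraint is active, so
\[
\nabla c^1(x_k)^Td_k=-c^1(x_k)-e_k+\delta\zeta(t_k/s)|d_t| .
\]
Taylor's formula and $e_k\le\epsilon_c/2$ now give
\begin{equation}\label{eq:rec}
W_{k+1}\ge(1-\alpha_k)W_k+\Gamma_k,\qquad
\Gamma_k=\int_{t_{k+1}}^{t_k}(\tau-t_{k+1})h''(\tau)\,d\tau+\delta\zeta(t_k/s)a_k\ge0 .
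\end{equation}
We claim that
\begin{equation}\label{eq:gain}
\Gamma_k\ge\frac{Ks}{8\pi_k}\,a_k\qquad\text{whenever }t_k\ge ps/2 .
\end{equation}
Under (J), the second term of $\Gamma_k$ suffices. Under (V), apply Lemma~\ref{lem:descent} with $\vartheta=\frac12$, exact derivatives, and $L_f+\pi_kL_c\le2\pi_k$. It shows that \eqref{eq:ls} holds whenever $\pi_k\alpha^2\|d_k\|^2\le\epsilon_R$. Since $\pi_k\epsilon_R\ge K^2s^2$, this includes every $\alpha$ with $\alpha\|d_k\|\le Ks/\pi_k$. Hence either $\alpha_k=1$ or $\alpha_k\|d_k\|>Ks/(2\pi_k)$, and in both cases $a_k\ge Ks/(4\pi_k)$. Because $h''=1$ on $[t_k-ps/4,t_k]$, the integral in \eqref{eq:rec} is at least $\frac12a_k\min\{a_k,ps/4\}$. As $K/\pi_k\le p$, this proves \eqref{eq:gain}.

\emph{One pass around the cycle.}
Suppose $x_i=P$, so that $W_i\ge0$. By Lemma~\ref{lem:dir}(b), the coordinate $t_k$ decreases, the bound $|z_k|\le5s^2$ is preserved, and $x_k$ stays in $\cR$ as long as $t_k>0$. If no later iterate has $t_k\le0$, all later iterates are in $\cR$. Otherwise let $j>i$ be the first index with $t_j\le0$. If $\alpha_{j-1}=1$, then $x_j\in\cL$ and $x_{j+1}=P$.

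Now let $\alpha_{j-1}\le\frac12$. Since $a_k\ge\alpha_ks/2$ and $t_{j-1}>0$, we have $\sum_{k=i}^{j-2}\alpha_k\le2p$. Therefore
\[
\prod_{k=i}^{j-1}(1-\alpha_k)\ge\tfrac12(1-2p)\ge\tfrac14 .
\]
The steps that start at $t_k\ge ps/2$ have $\sum a_k\ge ps/2$. Summing \eqref{eq:rec} with the help of \eqref{eq:gain} gives
\begin{equation}\label{eq:credit}
W_j\ge\frac14\cdot\frac{Ks}{8\pi_j}\cdot\frac{ps}2=\frac{2s^2}{(1-\theta_2)\pi_j}.
\end{equation}
It remains to see that $x_j$ does not fall between $\cL$ and $\cR$. We have
\[
t_j=(1-\alpha_{j-1})t_{j-1}+\alpha_{j-1}\big(-s+O(s^2)\big),\qquad 0<t_{j-1}\le ps .
\]
Both $\alpha_{j-1}$ and $p$ are powers of two, so there are only two cases.
\begin{itemize}
\item If $\alpha_{j-1}\ge16p$, then $t_j\le-14ps$ and $x_j\in\cL$. By \eqref{eq:credit} and (ii), $x_{j+1}=P$.
\item If $\alpha_{j-1}\le8p$, then $t_j\ge-9ps$ and $x_j\in\cR$. By \eqref{eq:credit} and (ii), $x_{j+1}=(-s,e_j,0)\in\cL$. By (i), $x_{j+2}=P$.
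\end{itemize}
Induction on the visits to $P$ proves the first assertion.

Finally, $q_k(d_k)<0$ for $k\ge1$, so $\pi_k=\pi_0$ for all $k$. If $\epsilon_R>0$, Lemma~\ref{lem:descent} with $\vartheta=\frac12$ shows that all steplengths below a fixed positive number are accepted. The line search then never fails, and the index $j$ always exists.
\end{proof}

\subsection{Sharpness of the Exponents}\label{sec:sharp}

\begin{lem}\label{lem:far}
There is $\kappa_2>0$, depending only on $\theta_2$ and $\Delta$, such that for $x\in\cL\cup\cR$,
\[
\chi(x)\ge\kappa_2\min\{s,\gamma\},\qquad \|x-x^*\|\ge\kappa_2s,\qquad \psi_o(x)\ge\kappa_2s^2 .
\]
The first two bounds also hold at $x_0$.
\end{lem}
\begin{proof}
The vector $T(x)=(1,h'(t),0)$ is orthogonal to both constraint gradients. Put $\xi(x)=\nabla f(x)^TT(x)$. On $\cR$ we have $\xi=t+s+h'(t)(z+s)\ge s/2$. On $\cL$ and at $x_0$ we have $\xi=t-ps\le-15ps$. At all these points,
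\[
|\xi|\ge ps,\qquad \|T\|\le2,\qquad |\partial_zf|\le2s\le1,\qquad \partial_uf\ge0 .
\]

Let $y=\mu_0\nabla f+\mu_1\nabla c^1+\mu_2\nabla c^2$ be a convex combination. Its product with $T$, its second component and its third component give, in turn,
\[
\mu_0\le\frac{2\|y\|}{ps},\qquad \mu_1\le\mu_0+\|y\|,\qquad \mu_2\le\frac{b\|y\|}{\gamma}.
\]
Thus $1\le\|y\|\,(4/(ps)+1+b/\gamma)$, and the first bound follows from \eqref{eq:dual}.

The KKT conditions give $\xi(x^*)=0$. Since $T$ is $1$-Lipschitz,
\[
ps\le|\xi(x)-\xi(x^*)|\le(2L_f+G)\|x-x^*\| .
\]

On $\cL\cup\cR$ we have $v(x)=O(s^2)$, and $d=(0,v(x),0)-\xi T/\|T\|^2$ satisfies $c+J^Td\le0$. For this $d$,
\[
g^Td+\tfrac12\|d\|^2=-\frac{\xi^2}{2\|T\|^2}+O(s^3),
\]
which proves the third bound.
\end{proof}

\begin{thm}\label{thm:lower}
Fix $\theta_1,\theta_2,\Delta,\pi_{-1}$, and let rSQP use either $H_k=I$ or the exact Hessians described in Section~\ref{sec:ex}. There is $\kappa>0$, depending only on $\theta_2$ and $\Delta$, with the following property. For all noise levels with $0<\cE\le\kappa$, there are an instance of the convex problem \eqref{eq:ex}, a starting point and evaluations satisfying Assumptions~\ref{ass} for which every iterate has
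\[
\chi(x_k)\ge\kappa\big(\epsilon_g+\epsilon_J^{1/2}+\epsilon_f^{1/3}+\epsilon_c^{1/4}\big).
\]
The run is infinite if $\epsilon_f+\epsilon_c>0$. When $\epsilon_g=\epsilon_J=0$ and $c^2$ is evaluated exactly, the bound holds for all errors in $f$ and $c^1$ up to half their bounds, and in particular for exact evaluations.
\end{thm}
\begin{proof}
Let $\eta\ge\cE/4$ be the largest of the four terms of $\cE$. Take $s=\gamma=\kappa_3\eta$ for a small constant $\kappa_3\le\frac12$. With $A=b^2/8$ we have $\underline\pi=A/s$.
\begin{itemize}
\item If $\eta^4=\epsilon_c$, then $\underline\pi^2\epsilon_c=A^2\kappa_3^{-4}s^2$, so (V) holds for $\kappa_3$ small.
\item If $\eta^3=\epsilon_f$, then $\underline\pi\epsilon_f=A\kappa_3^{-3}s^2$, so (V) holds for $\kappa_3$ small.
\item If $\eta^2=\epsilon_J$, then $Ks/\underline\pi=K\kappa_3^2\epsilon_J/A$, so (J) holds for $\kappa_3$ small.
\end{itemize}
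Fix such a $\kappa_3$. Since $\epsilon_c\le\eta^4$, the other hypotheses of Proposition~\ref{prop:cycle} hold when $\eta$ is small enough. Lemma~\ref{lem:far} then gives $\chi(x_k)\ge\kappa_2\kappa_3\eta$ for all $k$.

If $\eta=\epsilon_g$, start at $P$ instead. As $\|\nabla f(P)\|\le2s\le\epsilon_g$, we may report a zero objective gradient and all other data exactly. Then $x_k=P\in\cR$ for all $k$, and the same bound holds.
\end{proof}

\subsection{Discussion of Regularity}

The example also determines how the accuracy of rSQP depends on the conditioning of the constraints. We use a quantitative form of the MFCQ, extended to infeasible points.

\begin{Def}
Problem \eqref{eq:nlp} is \emph{$\gamma$-regular} if for every $x$ there is a $w$ with $\|w\|\le\Delta$ and $c(x)+J(x)^Tw\le(v(x)-\gamma)\one$.
\end{Def}

Problem \eqref{eq:ex} is $\gamma$-regular when $\gamma\le b$, as $w=(0,b,-b)$ shows.

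\begin{thm}\label{thm:regular}
Suppose Assumptions~\ref{ass} hold, and let $\epsilon=\max\{\epsilon_f,\epsilon_c,\epsilon_g,\epsilon_J\}$.
\begin{itemize}
\item[(a)] There is a constant $C$ with the following property. If \eqref{eq:nlp} is $\gamma$-regular, $0<\gamma\le1$ and $0<\epsilon\le\gamma^2/C$, then $\pi_k\le C/\gamma$ for all $k$, and
\[
v(x_k)\le C\epsilon/\gamma,\qquad \psi_o(x_k)\le C\epsilon/\gamma^2
\]
hold together for infinitely many $k$, or at the last iterate if the run ends.
\item[(b)] There is $\kappa>0$, depending only on $\theta_2$ and $\Delta$, with the following property. If $0<\gamma\le\kappa$ and $0<\epsilon_c\le\gamma^2$, then some $\gamma$-regular instance of \eqref{eq:ex}, with exact derivatives and the function values and Hessians of Section~\ref{sec:ex}, gives an infinite run with
\[
\psi_o(x_k)\ge\kappa\,\epsilon_c/\gamma^2,\qquad \|x_k-x^*\|\ge\kappa\sqrt{\epsilon_c}/\gamma\qquad\text{for all }k\ge1 .
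\]
\end{itemize}
\end{thm}
\begin{proof}
(a) For $C$ large we have $(2+\Delta)\epsilon\le\gamma/2$. Then \eqref{eq:w} has a solution with $\eta=\gamma/2$ at every iterate, and Lemma~\ref{lem:penalty} gives $\pi_k=O(1/\gamma)$. Since $N_k\le6\pi_k^2\epsilon$ and $\Phi_k\ge0$, Lemma~\ref{lem:progress} shows that $D_k\le6C_1\pi_k^2\epsilon$ infinitely often, or at the last iterate. Fix such a $k$.

By \eqref{eq:D}, $\tilde\psi_k=O(\epsilon/\gamma)$, which is at most $\gamma/4$ for $C$ large. Lemma~\ref{lem:penalty} then gives $\tilde v_k=\tilde\psi_k$ and $\tilde\rho_k=0$. Hence $v(x_k)=O(\epsilon/\gamma)$, and $w$ satisfies the QP constraints with slack at least $\gamma/4$. For a multiplier vector $\lambda$ of the QP it follows that
\[
-\frac{G^2}{2\sigma_n}\le q_k(d_k)\le q_k(w)-\frac\gamma4\|\lambda\|_1\le B-\frac\gamma4\|\lambda\|_1 ,
\]
so $\|\lambda\|_1=O(1/\gamma)$. The KKT conditions of the QP and \eqref{eq:D} give
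\[
\tfrac12d_k^TH_kd_k+\lambda^T(\tilde v_k\one-\tilde c_k)=-q_k(d_k)+\|\lambda\|_1\tilde v_k\le O(\epsilon/\gamma^2).
\]
Both terms on the left are nonnegative. Therefore $-\lambda^Tc_k\le O(\epsilon/\gamma^2)$, and
\[
\|g_k+J_k\lambda\|\le\sigma_1\|d_k\|+(1+\|\lambda\|_1)\epsilon=O(\sqrt\epsilon/\gamma).
\]
As $v(x_k)\le\gamma$, regularity gives $\rho(x_k)=0$. By weak duality,
\[
\psi_o(x_k)\le\frac{\|g_k+J_k\lambda\|^2}{2\sigma_n}-\lambda^Tc_k\le O(\epsilon/\gamma^2).
\]

(b) Take $\delta=0$ and $s=\min\{s_0,b^2/(8K)\}\sqrt{\epsilon_c}/\gamma$. Then $s\le s_0$ and (V) holds. The other hypotheses of Proposition~\ref{prop:cycle} hold for $\gamma$ small enough. Apply Lemma~\ref{lem:far}.
\end{proof}

Part (b) bears on two statements of \cite{OB}. First, with exact derivatives, the bound that defines the critical region in \cite[Theorem 3.21]{OB} is $O(\hat\pi\epsilon_f+(\hat\pi^2+m\Lambda_{qp})\epsilon_c)$. Here $\hat\pi$ is the final penalty parameter and $\Lambda_{qp}$ bounds the QP multipliers. Both are of order $1/\gamma$ in our example, so the square of $\hat\pi$ cannot be replaced by a lower power.

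Second, \cite[Corollary 3.23]{OB} links the failure of regularity to points where a perturbation of size $\epsilon$ destroys the MFCQ. A $\gamma$-regular problem has no such points when $\gamma>(2+\Delta)\epsilon$. Yet for $\gamma=\sqrt{\epsilon_c}$, part (b) keeps the iterates at distance at least $\kappa$ from the solution. The margin that rSQP needs in order to be accurate is thus governed by $\sqrt\epsilon$ and not by $\epsilon$.

\section{Other Steplength Rules}\label{sec:steps}

We now keep Steps 1 and 2 of rSQP, discard Steps 3 and 4, and set $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k\in[0,1]$. Put
\[
\cE'=\epsilon_g+\epsilon_J+\epsilon_c^{1/2}.
\]
The bound on $\tilde\psi_k$ in Lemma~\ref{lem:penalty} and the bound \eqref{eq:model} do not involve the penalty parameter, so they remain available.

\begin{thm}\label{thm:dim}
Suppose Assumptions~\ref{ass} hold, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$. There is a constant $C$ such that $\liminf_k\Psi(x_k)\le2C\cE'$ whenever $C\cE'\le1$.
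\end{thm}
\begin{proof}
Let $\eta\in(0,1]$ satisfy $\eta\ge C\cE'$, and suppose $\Psi(x_k)>2\eta$ for all large $k$. We derive a contradiction when $C$ is large. By \eqref{eq:gap}, $\tilde\Psi_k\ge\eta$ for large $k$. Since $q_k(d_k)\le B$, the norms $\|d_k\|$ are bounded by a constant. Taylor's theorem gives
\begin{equation}\label{eq:v}
v_{k+1}\le(1-\alpha_k)v_k+\alpha_k\big(\tilde\rho_k+\epsilon_c+\epsilon_J\|d_k\|\big)+O(\alpha_k^2).
\end{equation}
Lemmas~\ref{lem:penalty} and~\ref{lem:model} give $\tilde\rho_k\le\max\{\tilde v_k-\eta,0\}\le\max\{v_k-\eta/2,0\}$. So for large $k$,
\[
v_{k+1}\le v_k-\alpha_k\big(\min\{v_k,\eta/2\}-\eta/8\big).
\]
While $v_k>\eta/4$, the violation falls by at least $\alpha_k\eta/8$ per step. Once $v_k\le\eta/4$, this bound persists. Hence for all large $k$ we have $\tilde v_k\le\eta/2$ and $\tilde\rho_k=0$.

For these $k$, use \eqref{eq:model} together with $\epsilon_g\|d_k\|\le\frac{\sigma_n}4\|d_k\|^2+\epsilon_g^2/\sigma_n$. Also square \eqref{eq:v} and use the convexity of the square. This gives
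\begin{align*}
f_{k+1}-f_k&\le\alpha_k\Big(-\frac{\eta^2}{8B}+\frac{B(v_k^2+\epsilon_c^2)}{\eta^2}-\frac{\sigma_n}4\|d_k\|^2+\frac{\epsilon_g^2}{\sigma_n}\Big)+O(\alpha_k^2),\\
v_{k+1}^2-v_k^2&\le\alpha_k\big(-v_k^2+2\epsilon_c^2+2\epsilon_J^2\|d_k\|^2\big)+O(\alpha_k^2).
\end{align*}
For $C$ large,
\[
\frac{2B\epsilon_J^2}{\eta^2}\le\frac{\sigma_n}4,\qquad
\frac{3B\epsilon_c^2}{\eta^2}+\frac{\epsilon_g^2}{\sigma_n}\le\frac{\eta^2}{16B}.
\]
So $f+Bv^2/\eta^2$ eventually falls by at least $\alpha_k\eta^2/(32B)$ at every step. This is impossible, because that function is bounded below.
\end{proof}

The remaining square root is caused by the subproblem. When two constraints are nearly parallel, small errors in their values decide which one is active.

\begin{thm}\label{thm:anystep}
Let $H_k=I$. There is $\kappa>0$, depending only on $\Delta$, such that for $0<\cE'\le\kappa$ the following holds. There are a convex problem with at most four variables and at most two constraints, all linear, a starting point, and a rule that chooses the errors from the iterates generated so far, such that
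\[
\chi(x_k)\ge\kappa\cE'\qquad\text{for all }k,
\]
whatever steplengths $\alpha_k\in[0,1]$ are used. Assumptions~\ref{ass} hold with absolute constants $G,L_f,L_c$.
\end{thm}
\begin{proof}
Both objectives below are sums of convex functions of one variable. We modify these outside $[-1,1]$ so that they remain convex and smooth, are bounded below, and have bounded first and second derivatives. The iterates will not leave the unmodified region. It suffices to treat the largest of the three terms of $\cE'$.

\emph{Errors in derivatives.}
Let $\delta=\max\{\epsilon_g,\epsilon_J\}$, $f(y,z)=\delta y+z$ and $c(y,z)=-z$. Start at the origin. Report $\tilde g=(0,1)$ if $\delta=\epsilon_g$, and $\tilde\nabla c=(-\delta,-1)$ otherwise, with all other data exact. Then every $d_k$ is zero, while \eqref{eq:dual} gives $\chi(0)\ge\Delta\delta/4$.

\emph{Errors in constraint values.}
Let $s=\sqrt{\epsilon_c}/10$ and $x=(y_1,y_2,y_3,z)$. Take
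\[
f=z+\frac{y_1^2}2+\frac{y_2^2}{40},\qquad c^\pm=\mp s(y_1+y_2+y_3)-z .
\]
Write $Y=(y_1,y_2/20,y_3)/s$, so that $\nabla f=(sY_1,sY_2,0,1)$. Start at $Y=(0,-\frac12,-20)$, $z=0$.

The errors alternate between two phases, beginning with phase $+$. In phase $+$, the value of $c^-$ is lowered by $\epsilon_c$ and all other data are exact. Phase $-$ begins at the first iterate with $Y_3\ge20$. It is the mirror image of phase $+$ under $y\mapsto-y$: the value of $c^+$ is lowered until $Y_3\le-20$.

We first show that the iterates stay in the box
\[
|Y_1|\le1.1,\qquad|Y_2|\le1.1,\qquad|Y_3|\le21.1,\qquad|z|\le45s^2 .
\]
The first three bounds imply $|y_1+y_2+y_3|\le45s$. Consider an iterate $x$ of phase $+$ in the box; it has $Y_3<20$. The QP with only $c^+$ active has the solution
\[
d=\big(s(\lambda-Y_1),\ s(\lambda-Y_2),\ s\lambda,\ \lambda-1\big),\qquad
\lambda=\frac{1+c^+(x)+s^2(Y_1+Y_2)}{1+3s^2}=1+O(s^2).
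\]
For small $s$ we have $0.9\le\lambda\le1.1$ and $\|d\|\le\Delta$. A step of length $\alpha$ acts by
\begin{equation}\label{eq:Y}
Y_1\leftarrow Y_1+\alpha(\lambda-Y_1),\qquad
Y_2\leftarrow Y_2+\frac{\alpha}{20}(\lambda-Y_2),\qquad
Y_3\leftarrow Y_3+\alpha\lambda .
\end{equation}
Together with $c^+(x+d)=0$, this shows that $x+d$ lies in the box, and hence so does the whole segment from $x$ to $x+d$. The other constraint of the noisy QP has the value $c^-(x+d)-\epsilon_c\le90s^2-100s^2<0$. So the relaxation is zero, and $d$ is the rSQP direction.

Next suppose phase $+$ begins with $Y_2\le-\frac12$ and $Y_3\le-20$, as it does at the start. Let $\tau$ be the sum of the steplengths used since the phase began. By \eqref{eq:Y},
\[
Y_1\ge0.9-2e^{-\tau},\qquad 0.9-2e^{-\tau/20}\le Y_2\le-\tfrac12+0.11\,\tau .
\]
Thus $Y_2\le-\frac14$ while $\tau\le2$, and $Y_1\ge\frac14$ once $\tau\ge2$. If the phase ends, then $\tau\ge40/1.1$ at that moment, so $Y_2\ge\frac12$ and $Y_3\ge20$. This is the mirror image of the initial condition. By induction, $\max\{|Y_1|,|Y_2|\}\ge\frac14$ at every iterate.

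Finally, a convex combination $a=\mu_0\nabla f+\mu_+\nabla c^++\mu_-\nabla c^-$ satisfies
\[
a_1-a_3=\mu_0sY_1,\qquad a_2-a_3=\mu_0sY_2,\qquad a_4=2\mu_0-1 .
\]
If $\mu_0\le\frac14$, then $\|a\|\ge\frac12$. Otherwise $\sqrt2\,\|a\|\ge s/16$. By \eqref{eq:dual}, $\chi(x_k)\ge\Delta\sqrt{\epsilon_c}/230$.
\end{proof}

\section{Conclusions}

Under Assumptions~\ref{ass} and for small noise, the worst-case Fritz John error of the best rSQP iterate has exact order $\epsilon_g+\epsilon_J^{1/2}+\epsilon_f^{1/3}+\epsilon_c^{1/4}$. No sharper analysis can improve these exponents, and neither can convexity or exact Hessians. Three of the four terms improve when the line search is replaced by diminishing steplengths, and with $H_k=I$ no steplengths in $[0,1]$ improve them further. In the finite-difference regime of the experiments in \cite{OB}, values have errors of order $\epsilon$ and derivatives have errors of order $\sqrt\epsilon$. The two worst-case accuracies are then $\epsilon^{1/4}$ and $\epsilon^{1/2}$.

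These are statements about a class of problems, and they do not rule out better behavior on a fixed problem as the noise tends to zero. We have not analyzed the quasi-Newton updates of \cite{OB} on our example, whose third derivatives also grow as $s\to0$. It remains open whether those updates, or a uniform bound on third derivatives, change the exponents.

\end{document}
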